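\documentclass{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1.1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\wh{\widehat}
\def\DS{\Delta_{\mathbf S}}
\def\RS{R_{\mathbf S}}
\def\DShat{\wh\Delta_{\mathbf S}}
\def\RShat{\wh R_{\mathbf S}}
\allowdisplaybreaks

\begin{document}
\title{Simultaneous Evaluation of a Longitudinal Surrogate Marker\\ at All Landmark Times with Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A longitudinal surrogate marker can be evaluated by the proportion of the treatment effect on a censored outcome that is explained by its trajectory up to a landmark time. Agniel and Parast (2024) estimate this proportion efficiently for one landmark and a fixed number $K$ of visits. In this paper, we construct an estimator that is efficient simultaneously over all landmarks and outcome horizons, with confidence bands whose width is $O_p(n^{-1/2})$ even as $K$ grows. We assume strict positivity, bounded true and fitted cumulative hazards, and a treatment effect bounded away from zero at the horizons considered. The two nuisance errors must be $o\{(\log n)^{-1/2}\}$ with product $o(n^{-1/2})$. No smoothness or entropy condition links the fits at different landmarks. The number of visits need only satisfy $\log\log K=o(n^{1/2})$, and it is unrestricted if the errors are also controlled along each subject's path. In general the iterated logarithm cannot be removed. For given fits with error $\epsilon$, we show that the minimax risk for the whole curve is of order $\min[1,\ n^{-1/2}+\epsilon^2+(\ell/n)/\log\{e+\ell/(n\epsilon^2)\}]$, where $\ell=\log\log 3K$. For the residual treatment effects, the usual one-step estimator applied at every visit has worst-case risk at least of this order with $\log K$ in place of $\ell$.
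\end{abstract}

\section{Introduction}

A surrogate marker is useful when it allows a treatment to be judged before the primary outcome is observed (Prentice, 1989). Its strength is often summarized by the proportion of the treatment effect explained, or PTE (Freedman et al., 1992; Wang and Taylor, 2002; Parast et al., 2017). Agniel and Parast (2024) defined the PTE for a trajectory measured up to a landmark time and a censored outcome. Their main result, Proposition 2 of that paper, gives asymptotic normality of cross-fitted estimators under a product-rate condition on the nuisance functions. It concerns one landmark, one horizon and a fixed number of visits.

In practice the landmark is not given, and one would like to stop measuring the surrogate as early as possible. Agniel and Parast sketch a stepdown test for this purpose. When the marker is recorded frequently, however, the number $K$ of visits is large. The influence function then has of order $K$ terms, its weights are products of up to $K$ estimated ratios, and there are of order $K^2$ estimands, each with its own fitted regressions. A result for fixed $K$ does not control any of these.

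Several related methods are available. Zheng and van der Laan (2017) and Gui et al. (2026) give efficient estimators for mediators measured on a fixed schedule. Using state-space working models, dos Santos and Parast (2026) test whether a PTE varies over a fixed set of times. General theory for simultaneous inference (Belloni et al., 2018; Quintas-Martinez, 2022) pays for the number of estimands or the entropy of the scores, and for unrelated fits at $K$ visits this price is $\log K$. Kennedy (2019) and Westling et al. (2024) avoid such a price because their fitted scores are smooth in the index or built from monotone functions of it. Regressions fitted on a growing history have neither property. The optimality of the product rate for a single estimand is due to Balakrishnan et al. (2023) and Jin and Syrgkanis (2024).

In this paper, we strengthen the result of Agniel and Parast to a finite-sample expansion that is uniform over all landmarks and horizons. Under their positivity conditions and a bound on the true and fitted cumulative hazards, its constant does not depend on $K$. Beyond logarithmic factors in $n$, the number of visits enters only through $\log\log K$. This yields a Gaussian approximation and simultaneous bands. When the two nuisance errors have a common bound, we prove a matching minimax lower bound and show that the usual one-step estimator does not attain it for very large $K$.

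\section{Definitions and Influence Functions}

\subsection{Setting and definitions}

We observe $n$ independent copies of $O=(X,G,A_1,Y_1,S_1,\dots,S_{K-1},A_K,Y_K)$, where $K\ge2$. Here $X$ contains baseline covariates, $G\in\{0,1\}$ is treatment, $A_k$ indicates being uncensored at visit $k$, $Y_k$ indicates survival through visit $k$, and $S_k$ is the surrogate. The variables $X$ and $S_k$ take values in arbitrary standard Borel spaces. Let $N_0=1$ and let $N_k=N_{k-1}A_kY_k$ indicate being at risk after visit $k$. Nothing is recorded after censoring or the event. Let $H_k=(X,S_1,\dots,S_k)$.

We define all quantities for one arm $g$, write $D=I(G=g)$, and omit $g$ when there is no confusion. Table~\ref{tab} lists the nuisance functions. Each is used only on its risk set, and we put $w_k=1$ where $\lambda_k=1$.

\begin{table}[h]
\centering
\caption{Nuisance functions for arm $g$.}\label{tab}
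\begin{tabular}{|l|l|}\hline
\textbf{Quantity}&\textbf{Definition}\\\hline
$\pi_k$, $0\le k<K$&$\P(D=1\mid H_k,N_k=1)$\\\hline
$\pi_k^*$, $1\le k<K$&$\P(D=1\mid H_{k-1},N_k=1)$\\\hline
$\gamma_k$&$\P(A_k=1\mid D=1,H_{k-1},N_{k-1}=1)$\\\hline
$\mu_k$&$\P(Y_k=1\mid D=1,H_{k-1},N_{k-1}=A_k=1)$\\\hline
$\lambda_k$&$\P(N_k=0\mid H_{k-1},N_{k-1}=1)$\\\hline
$w_k$, $1\le k<K$&$\pi_k^*/(\pi_{k-1}\gamma_k)$\\\hline
$W_k,\ \Gamma_k$&$\prod_{j\le k}w_j,\ \prod_{j\le k}\gamma_j$\\\hline
$m_k^t$, $k<t$&$\E(N_t\Gamma_k/\Gamma_t\mid D=1,H_k,N_k=1)$, with $m_t^t=1$\\\hline
$Q_k^{s,t}$, $1\le k\le s<t$&$\E(N_sW_sm_s^t/W_k\mid H_{k-1},N_k=1)$\\\hline
\end{tabular}
\end{table}

For a landmark $s$ and horizon $t$ in $\Theta=\{(s,t):0\le s<t\le K\}$, define
\begin{equation}\label{psi}
\psi_g^{s,t}=\E(N_sW_sm_s^t)=\E\Big(\frac{DN_t}{\pi_0\Gamma_t}\prod_{k=1}^s\frac{\pi_k^*}{\pi_k}\Big).
\end{equation}
This is survival through $t$ in arm $g$ when the surrogate follows its pooled at-risk distribution up to visit $s$. The residual effect, overall effect and PTE are
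\[
\DS(t,s)=\psi_1^{s,t}-\psi_0^{s,t},\qquad \Delta(t)=\DS(t,0),\qquad \RS(t,s)=1-\DS(t,s)/\Delta(t).
\]
If censoring does not depend on surrogate values after $s$, for example because none are recorded, then \eqref{psi} is the weighting formula of Agniel and Parast with $t_0=s$. Otherwise the later values serve only to adjust for censoring. Our results concern these observed-data functionals, and we refer to their paper for the causal interpretation.

\begin{assumption}[Positivity]\label{pos}
For some $\delta>0$, both arms and all $k$, we have $\pi_k\ge\delta$ and $\gamma_k\ge\delta$ almost surely on the respective risk sets.
\end{assumption}
\begin{assumption}[Bounded cumulative hazard]\label{haz}
There are constants $\nu_k$ with $N_{k-1}\lambda_k\le\nu_k$ almost surely and $\sum_k\nu_k\le B$.
\end{assumption}
Assumption~\ref{pos} is that of Agniel and Parast. Assumption~\ref{haz} always holds with $B=K$, so it is no restriction in their setting. The $\nu_k$ need not be known. Throughout, $C$ denotes a constant depending only on $(\delta,B)$, and $\lesssim$ means inequality up to such a constant. We write $\|\cdot\|$ for the $L_2$ norm over a new observation and $\P_n$ for a sample average.

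\subsection{A simplified case with no censoring}

Suppose for the moment that nobody is censored and that no event occurs before $t$. Then $\pi_k$ is a bounded martingale, and so is $m_k^t$ within arm $g$. For $u\le s$ we have $\E\{\pi_s(m_s^t-m_u^t)/\pi_u\}=0$, and therefore
\begin{equation}\label{cov}
\psi^{s,t}-\psi^{u,t}=-\E\{(\pi_s-\pi_u)(m_s^t-m_u^t)/\pi_u\}.
\end{equation}
The estimand moves only when both martingales move. Their squared increments have a bounded expected sum, so a grid whose size does not depend on $K$ describes the whole curve to any given accuracy. This grid is unknown, and the fitted functions reveal the increments only up to their own errors. Because \eqref{cov} is a product, this uncertainty costs only a product of errors.

\subsection{General setting with censoring and many timepoints}

Define
\[
\xi_k=N_{k-1}W_{k-1}\Big\{\frac{DA_k(Y_k-\mu_k)}{\pi_{k-1}\gamma_k}+\mu_k-A_kY_kw_k\Big\},\qquad
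\zeta_k=\frac{N_{k-1}(\gamma_k-A_k)}{\Gamma_k},
\]
\begin{equation}\label{if}
\varphi_g^{s,t}=\sum_{k=1}^sQ_k^{s,t}\xi_k+N_sW_s\Big\{\Big(1-\frac D{\pi_s}\Big)m_s^t+\frac{D\Gamma_s}{\pi_s}\Big(\frac{N_t}{\Gamma_t}+\sum_{k=s+1}^tm_{k-1}^t\zeta_k\Big)\Big\},
\end{equation}
and $\phi^{s,t}=\varphi_1^{s,t}-\varphi_0^{s,t}-\DS(t,s)$. When no surrogate is recorded after $t_0$, summation by parts turns $\phi^{0,t}$ and $\phi^{t_0,t}$ into the two influence functions of Agniel and Parast. In the form \eqref{if}, each summand is of the order of the hazard, except at the one visit where the subject exits.

Let $\wh\varphi^{s,t}$ be \eqref{if} evaluated at fitted functions $\wh\Psi=(\wh\mu,\wh m,\wh Q,\wh\gamma,\wh w,\wh\pi)$. Each has the same arguments as its target, and they need not be compatible with one another. We call the fits \emph{admissible} if $\wh\mu,\wh m,\wh Q\in[0,1]$, $\wh\pi,\wh\gamma\in[\delta,1]$, $\wh w\in[0,\delta^{-2}]$, and
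\[
\sum_{k\le K}N_{k-1}\{(1-\wh\mu_k)+(1-\wh\gamma_k)\}+\sum_{k<K}N_k|\wh w_k-1|\le3B/\delta^2\quad\text{almost surely}.
\]
The true functions are admissible, and the last condition is automatic when $B=K$. The outcome error and the weighting error are
\begin{align*}
\wh a&=\sum_k\|N_{k-1}(\wh\mu_k-\mu_k)\|+\max_{k,t}\|N_k(\wh m_k^t-m_k^t)\|+\max_{k,s,t}\|N_k(\wh Q_k^{s,t}-Q_k^{s,t})\|,\\
\wh b&=\sum_k\|N_{k-1}(\wh\gamma_k-\gamma_k)\|+\sum_k\|N_k(\wh w_k-w_k)\|+\max_k\|N_k(\wh\pi_k-\pi_k)\|.
\end{align*}
The sums involve only functions whose distance from one is of the order of the hazard. All maxima are outside the norm.

\begin{prop}\label{p1}
Under Assumptions~\ref{pos} and~\ref{haz}, for fixed admissible fits and every $(s,t)\in\Theta$,
\[
|\wh\varphi^{s,t}|\le C,\qquad|\E\wh\varphi^{s,t}-\psi^{s,t}|\le C\,\wh a\,\wh b,\qquad\|\wh\varphi^{s,t}-\varphi^{s,t}\|\le C(\wh a+\wh b).
\]
Moreover, $\phi^{s,t}$ is the efficient influence function of $\DS(t,s)$ in the nonparametric model.
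\end{prop}
The proof is in Appendix~\ref{appA}. It uses a bias identity of the kind familiar from sequential double robustness (Luedtke et al., 2017), arranged so that $C$ does not depend on $K$.

\section{Robust Estimation and Inference}

\subsection{Estimation}

Assume for convenience that $n$ is a multiple of four, and split the sample into four equal folds. The folds take turns, cyclically, in the roles of training, bisection, pruning and evaluation. In each rotation, admissible fits are obtained from the training fold. The \emph{visit-by-visit estimator} averages $\wh\varphi_1^{s,t}-\wh\varphi_0^{s,t}$ over the evaluation folds. This is the one-step estimator of Agniel and Parast applied at each $(s,t)$, and we use it when $K\le n$.

When $K>n$, we first round $(s,t)$ to a grid learned from the data. Let $h_\kappa(z)=z^2/(\kappa+|z|)$, a loss of Huber type. For a horizon $v$, an arm $g$ and visits $u\le s<v$, put
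\begin{equation}\label{rho}
\wh\rho(u,s)=N_u-N_s+N_s\{h_\kappa(\wh\pi_s-\wh\pi_u)+D\,h_{1/\kappa}(\wh m_s^v-\wh m_u^v)\}.
\end{equation}
Each rotation proceeds as follows.
\begin{enumerate}
\item \emph{Horizons.} Let $\mathcal T$ consist of $K$ and every $t\ge1$ for which some training subject has $N_t=1$ and $N_{t+1}=0$. Carry out Steps 2 and 3 for each $v\in\mathcal T$, each arm, and each $\kappa=2^j$ with $j$ an integer and $2^{|j|}\le n^{1/2}$.
\item \emph{Bisection.} Start from the interval $[0,v-1]$. Among the current intervals $[u,s]$ with $s-u\ge2$, take one with the largest mean of $\wh\rho(u,s)$ in the bisection fold. Cut it into two intervals that share the endpoint $\lfloor(u+s)/2\rfloor$. Stop after $3n\lceil\log_2K\rceil$ cuts, or when no cut is possible. The endpoints are the \emph{candidates}.
\item \emph{Pruning.} Keep at most $3n+1$ candidates, including $0$, so as to minimize the largest pruning-fold mean of $\wh\rho(k^-,k)$ over candidates $k$. Here $k^-$ is the largest kept point not exceeding $k$.
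\item \emph{Evaluation.} Let $\mathcal G_v$ be the union of the kept points over arms and values of $\kappa$. Round $t$ up to $\bar t\in\mathcal T$, and round $s$ down to $\underline s\in\mathcal G_{\bar t}$. For subject $i$ in the evaluation fold, let $U_i(s,t)=(\wh\varphi_1^{\underline s,\bar t}-\wh\varphi_0^{\underline s,\bar t})(O_i)$.
\end{enumerate}
When $K\le n$, define $U_i$ in the same way without rounding. The estimators are
\[
\DShat(t,s)=n^{-1}\sum_{i=1}^nU_i(s,t),\qquad\wh\Delta(t)=\DShat(t,0),\qquad\RShat(t,s)=1-\DShat(t,s)/\wh\Delta(t).
\]
They require no knowledge of the nuisance errors. Step 2 follows the adaptive partitioning idea of Birman and Solomyak (1967). Its purpose here is statistical: its success depends on the fits at only $O(n\log K)$ visits.

\subsection{Asymptotic distribution and inference}

For $a,b\in(0,1]$, let
\[
\epsilon=\max(a,b),\quad L=\log\{2\min(K,n)\},\quad\ell=\log\log3K,\quad\beta(y)=\frac{y/n}{\log\{e+y/(n\epsilon^2)\}}.
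\]
Note that $\beta(y)\le y/n$. The following is our main result.

\begin{prop}\label{p2}
Suppose that Assumptions~\ref{pos} and~\ref{haz} hold and the fits are admissible. Let $\mathcal E$ be the event that $\wh a\le a$ and $\wh b\le b$ for both arms in all four rotations.
\begin{enumerate}
\item[(i)] For every $n$ and $K$,
\[
\E\Big[I(\mathcal E)\max_{(s,t)\in\Theta}\big|\DShat(t,s)-\DS(t,s)-\P_n\phi^{s,t}\big|\Big]\le C\Big\{ab+\epsilon\Big(\frac Ln\Big)^{1/2}+\frac Ln+\beta(\ell)\Big\}.
\]
\item[(ii)] The term $\beta(\ell)$ may be dropped if $\mathcal E$ also requires the pathwise bounds
\begin{equation}\label{path}
\Big\|\max_kN_k|\wh\pi_k-\pi_k|\Big\|\le b,\qquad\max_t\Big\|\max_{k<t}N_k|\wh m_k^t-m_k^t|\Big\|\le a.
\end{equation}
\end{enumerate}
\end{prop}

For inference on the PTE, let $\Theta_0$ contain the pairs $(s,t)\in\Theta$ whose horizon lies in a prespecified set on which $|\Delta(t)|\ge\delta_0>0$. We use a multiplier bootstrap, as in Belloni et al. (2018) and Kennedy (2019). With independent fair signs $\chi_i$, let $Z^*(s,t)=n^{-1/2}\sum_i\chi_i\{U_i(s,t)-\DShat(t,s)\}$. For $\alpha\in(0,1)$, let $\wh c$ be the $1-\alpha$ quantile, given the data, of
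\[
\max_{\Theta_0}\big|Z^*(s,t)-\{1-\RShat(t,s)\}Z^*(0,t)\big|\big/|\wh\Delta(t)|.
\]

\begin{prop}\label{p3}
In the setting of Proposition~\ref{p2}, let $K$, $a$, $b$ and the law of $O$ vary with $n$, with $\delta,B,\delta_0$ fixed. Suppose that
\[
\P(\mathcal E)\to1,\qquad ab=o(n^{-1/2}),\qquad\epsilon^2L\to0,
\]
and that either $\ell=o(n^{1/2})$ or $\mathcal E$ includes \eqref{path}.
\begin{enumerate}
\item[(i)] The bounded Lipschitz distance, for the maximum norm on $\Theta$, between $n^{1/2}(\DShat-\DS)$ and a centered Gaussian process with the covariance of $(\phi^{s,t})$ tends to zero. The same holds for $n^{1/2}(\RShat-\RS)$ on $\Theta_0$, with influence function
\begin{equation}\label{ifR}
\phi_R^{s,t}=-[\phi^{s,t}-\{1-\RS(t,s)\}\phi^{0,t}]/\Delta(t).
\end{equation}
\item[(ii)] We have $\wh c=O_p(1)$. For every fixed $\eta>0$, the band $\RShat\pm n^{-1/2}(\wh c+\eta)$ covers $\RS$ on all of $\Theta_0$ with probability at least $1-\alpha-o(1)$. With $\wh c-\eta$ in place of $\wh c+\eta$, the probability is at most $1-\alpha+o(1)$.
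\end{enumerate}
\end{prop}

Both results are proved in Appendices~\ref{appB} and~\ref{appC}. For fixed $K$, the conditions reduce to consistency and the usual product rate, which is the setting of Agniel and Parast. We read their rate condition as applying to root mean squared errors, in line with the $n^{-1/4}$ rate in their text. Formula \eqref{ifR} also shows that the two influence functions should be interchanged in the first two terms of their expression for $\sigma_R^2$.

\subsection{Optimality}

To see whether the term $\beta(\ell)$ is needed, we use the structure-agnostic framework of Balakrishnan et al. (2023). Fix $\delta\le1/4$ and $B\ge1$. Let $\mathcal M$ be the set of pairs $(P,\wh\Psi)$ such that $P$ satisfies Assumptions~\ref{pos} and~\ref{haz} with $\Delta(K)\ge1/2$, and $\wh\Psi$ is a nonrandom admissible fit with $\wh a,\wh b\le\epsilon$ in both arms. Define
\[
\mathcal R=\inf_T\sup_{\mathcal M}\E\max_{s<K}|T_s-\RS(K,s)|,
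\]
where $T$ may be any function of the sample and $\wh\Psi$. Define $\mathcal R_\Delta$ in the same way for estimating $\DS$ in the maximum norm on $\Theta$.

\begin{prop}\label{p4}
For all $n$, $K\ge2$ and $\epsilon\in(0,1]$, with constants depending only on $(\delta,B)$:
\begin{enumerate}
\item[(i)] $\mathcal R\asymp\mathcal R_\Delta\asymp\min\{1,\ n^{-1/2}+\epsilon^2+\beta(\log\log3K)\}$.
\item[(ii)] The worst-case risk over $\mathcal M$ of the visit-by-visit estimator of $\DS$ is at least a constant multiple of $\min\{1,\ n^{-1/2}+\epsilon^2+\beta(\log K)\}$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{appD}. Suppose that $\epsilon=n^{-\vartheta}$ for a fixed $\vartheta>1/4$. Then the curve can be estimated at rate $n^{-1/2}$ if and only if $\ell=O(n^{1/2}\log n)$, whereas the visit-by-visit estimator needs $\log K=O(n^{1/2}\log n)$. The order $n^{1/2}$ in Proposition~\ref{p3} is also sharp. If $z=\ell/n^{1/2}\to\infty$, then $\epsilon^2=n^{-1/2}/z$ satisfies the conditions on the errors, but $n^{1/2}\beta(\ell)=z/\log(e+z^2)\to\infty$.

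\section{Discussion}

We have shown that, under the conditions of Proposition~\ref{p3}, the whole PTE surface can be estimated at the same rate as a single point. This allows the landmark to be chosen from the data. Let $\wh d=n^{-1/2}(\wh c+\eta)$, and fix a horizon $t$ covered by $\Theta_0$, a latest landmark $s_1$ and a tolerance $d_0$. Choose the first $s\le s_1$ with $\RShat(t,s)\ge\RShat(t,s_1)-d_0+2\wh d$, or $s_1$ if there is none. Whenever the band covers, the selected landmark loses at most $d_0$ of the PTE. It is also no later than any landmark that loses at most $d_0-4\wh d$, and the band is valid at the selected point.

There are limitations. Positivity becomes a stronger requirement as the history grows. The nuisance rates are assumed, and controlling the summed hazard errors will usually require pooling across visits. The grid matters only when $K$ is much larger than $n$; for moderate $K$, the gain is that the constants and the band width do not grow with $K$. Finally, the minimax rate is established for a common bound on the two errors, and we have not studied finite-sample performance numerically.

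\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Agniel, D. and Parast, L. (2024). Robust evaluation of longitudinal surrogate markers with censored data. arXiv:2402.16969.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Wei, Y. (2018). Uniformly valid post-regularization confidence regions for many functional parameters in Z-estimation framework. \emph{Ann. Statist.} 46.

Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73.

dos Santos, S. V. and Parast, L. (2026). A causal framework for evaluating jointly longitudinal outcomes and surrogate markers: a state-space approach. arXiv:2604.12882.

Freedman, L. S., Graubard, B. I. and Schatzkin, A. (1992). Statistical validation of intermediate endpoints for chronic diseases. \emph{Stat. Med.} 11.

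Gui, Y., Ren, Z., Small, D. and Ertefaie, A. (2026). Doubly robust mediation analysis of recurrent events with time-varying mediators and a terminal event. arXiv:2612.12364.

H{\o}yer, P., Neerbek, J. and Shi, Y. (2002). Quantum complexities of ordered searching, sorting, and element distinctness. \emph{Algorithmica} 34.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{J. Am. Statist. Assoc.} 114.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

Parast, L., Cai, T. and Tian, L. (2017). Evaluating surrogate marker information using censored data. \emph{Stat. Med.} 36.

Prentice, R. L. (1989). Surrogate endpoints in clinical trials: definition and operational criteria. \emph{Stat. Med.} 8.

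Quintas-Martinez, V. (2022). Finite-sample guarantees for high-dimensional DML. arXiv:2206.07386.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, Y. and Taylor, J. M. G. (2002). A measure of the proportion of treatment effect explained by a surrogate marker. \emph{Biometrics} 58.

Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. \emph{J. Am. Statist. Assoc.} 119.

Zheng, W. and van der Laan, M. J. (2017). Longitudinal mediation analysis with time-varying mediators and exposures, with application to survival outcomes. \emph{J. Causal Inference} 5.
\par}

\appendix
\section*{APPENDIX}

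\section{Influence Functions: Proof of Proposition~\ref{p1}}\label{appA}

\subsection{Elementary bounds}

Bayes' rule gives $(1-\lambda_k)w_k=\mu_k$, and clearly $\lambda_k\ge\pi_{k-1}(1-\gamma_k\mu_k)$. Hence $1-\gamma_k$ and $1-\mu_k$ are at most $\lambda_k/\delta$. Also $\delta\le w_k\le\delta^{-2}$ and $w_k-1=\lambda_kw_k-(1-\mu_k)$, so $|w_k-1|\le\lambda_k/\delta^2$. It follows that $W_k$ and $\Gamma_k$ lie in $[1/C,C]$. Iterated expectations give
\begin{equation}\label{rec}
\E(N_km_k^t\mid D=1,H_{k-1},N_{k-1}=1)=\gamma_km_{k-1}^t
\end{equation}
and $Q_k^{s,t}=\E(\mu_{k+1}Q_{k+1}^{s,t}\mid H_{k-1},N_k=1)$ for $k<s$. By backward induction, $m$ and $Q$ lie in $[0,1]$. Thus the true functions are admissible.

Admissibility implies $\wh W_k\le C$ and $\wh\Gamma_k\ge1/C$. Since a subject exits at most once, it also implies $\sum_k(|\wh\xi_k|+|\wh\zeta_k|)\le C$. This proves $|\wh\varphi^{s,t}|\le C$.

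Let $J_k=N_{k-1}\lambda_k+N_{k-1}-N_k$. Then $\sum_kJ_k\le B+1$ and $\E(J_k\mid H_{k-1},N_{k-1}=1)=2\lambda_k$. Considering $N_k=1$ and $N_k=0$ separately,
\begin{equation}\label{small}
N_{k-1}\{|A_k(Y_k-\mu_k)|+|\mu_k-A_kY_kw_k|+|\gamma_k-A_k|\}\lesssim J_k,
\end{equation}
so $|\xi_k|+|\zeta_k|\lesssim J_k$. For any functions $f_k$ of $H_{k-1}$, we claim that
\begin{equation}\label{sum}
\Big\|\sum_kJ_k|f_k|\Big\|\lesssim\max_k\|N_{k-1}f_k\|,\qquad\Big\|\sum_k|\xi_k||f_k|\Big\|\lesssim\max_k\|N_kf_k\|.
\end{equation}
By the Cauchy--Schwarz inequality, the square of the first norm is at most
\[
(B+1)\sum_k\E(J_kf_k^2)\le2(B+1)\sum_k\nu_k\|N_{k-1}f_k\|^2.
\]
For the second, note that also $|\xi_k|\lesssim N_k+N_{k-1}\mu_k$ and $\mu_k\lesssim1-\lambda_k$. The conditional mean of $|\xi_k|$ is therefore at most $C\min(\lambda_k,1-\lambda_k)\lesssim\nu_k(1-\lambda_k)$. So $\E(|\xi_k|f_k^2)\lesssim\nu_k\|N_kf_k\|^2$, and the same argument applies.

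\subsection{Bias}

We omit the superscripts $s,t$. Write
\[
\frac{N_t}{\wh\Gamma_t}+\sum_{k=s+1}^t\wh m_{k-1}\wh\zeta_k=\frac{N_sm_s}{\wh\Gamma_s}+\sum_{k=s+1}^t\Big(\frac{N_km_k}{\wh\Gamma_k}-\frac{N_{k-1}m_{k-1}}{\wh\Gamma_{k-1}}+\wh m_{k-1}\wh\zeta_k\Big).
\]
By \eqref{rec}, given $D=1$ and the past, the $k$th summand has mean $N_{k-1}(\wh\gamma_k-\gamma_k)(\wh m_{k-1}-m_{k-1})/\wh\Gamma_k$. Next, telescoping the product $\wh W_s$ gives
\[
\E(N_s\wh W_sm_s)-\psi=\sum_{k\le s}\E\{N_k\wh W_{k-1}(\wh w_k-w_k)Q_k\}.
\]
Finally, let $\iota_k=1-\pi_{k-1}\gamma_k/(\wh\pi_{k-1}\wh\gamma_k)$. Conditioning on $H_{k-1}$ and using $\mu_k=(1-\lambda_k)w_k$,
\[
\E(\wh Q_k\wh\xi_k)=\E\{N_{k-1}\wh W_{k-1}\wh Q_k\iota_k(\wh\mu_k-\mu_k)\}-\E\{N_k\wh W_{k-1}(\wh w_k-w_k)\wh Q_k\}.
\]
Combining the three displays,
\begin{align*}
\E\wh\varphi-\psi={}&\sum_{k\le s}\E\{N_{k-1}\wh W_{k-1}\wh Q_k\iota_k(\wh\mu_k-\mu_k)\}-\sum_{k\le s}\E\{N_k\wh W_{k-1}(\wh w_k-w_k)(\wh Q_k-Q_k)\}\\
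&+\E\Big\{N_s\wh W_s\Big(1-\frac{\pi_s}{\wh\pi_s}\Big)(\wh m_s-m_s)\Big\}\\
&+\sum_{k=s+1}^t\E\Big\{\frac{DN_{k-1}\wh W_s\wh\Gamma_s}{\wh\pi_s\wh\Gamma_k}(\wh\gamma_k-\gamma_k)(\wh m_{k-1}-m_{k-1})\Big\}.
\end{align*}
Since $\|N_{k-1}\iota_k\|\lesssim\wh b$, the Cauchy--Schwarz inequality bounds each of the four terms by $C\wh a\wh b$.

Now take $dP_z=(1+zf)dP$, with $f$ bounded and centered, as the true law, and use the nuisance functions of $P$ as the fits. For fixed $K$ all errors are $O(z)$ as $z\to0$. The bias bound gives $\psi(P_z)-\psi(P)=z\E(\varphi f)+O(z^2)$. These scores are dense in the nonparametric tangent space, so $\varphi-\psi$ is the efficient influence function.

\subsection{Mean square error}

Let $V=\sum_k\{N_{k-1}|\wh\mu_k-\mu_k|+N_{k-1}|\wh\gamma_k-\gamma_k|+N_k|\wh w_k-w_k|\}$, so that $\|V\|\le\wh a+\wh b$. Telescoping gives $N_k|\wh W_k-W_k|+N_{k-1}|\wh\Gamma_k-\Gamma_k|\lesssim V$. In $\wh\xi_k$ and $\wh\zeta_k$, first replace the fitted versions of the three residuals in \eqref{small} by the true ones. The total cost over $k$ is at most $CV$. Then replace their coefficients, at a cost of $CJ_k(V+|\wh\pi_{k-1}-\pi_{k-1}|)$ at visit $k$. Therefore
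\begin{align*}
|\wh\varphi-\varphi|\lesssim{}&V+N_s|\wh\pi_s-\pi_s|+N_s|\wh m_s-m_s|+\sum_{k\le s}|\xi_k||\wh Q_k-Q_k|\\
&+\sum_{k\le t}J_k(|\wh\pi_{k-1}-\pi_{k-1}|+|\wh m_{k-1}-m_{k-1}|),
\end{align*}
and \eqref{sum} completes the proof.

\section{Regularity in the Landmark and the Horizon}\label{appB}

Fix an arm and a horizon $v$. For $k<v$, define
\[
\Pi_k=N_k\pi_k+(1-N_k)D,\qquad M_k=D\Big\{N_km_k^v+\sum_{j\le k}N_{j-1}(1-A_j)m_{j-1}^v\Big\}.
\]
The first is the conditional mean of $D$ given the at-risk and surrogate history through $k$, including $X$, and $(1-N_k)D$. These $\sigma$-fields increase, so $\Pi$ is a martingale. By \eqref{rec}, $M$ is a martingale for the filtration $\mathcal H_k$ of all data through visit $k$. Both lie in $[0,1]$ and are constant after exit.

Let $F(u,s)=\E(N_u-N_s)$ and $c(k)=1-\E N_k+\E\Pi_k^2+\E M_k^2\in[0,3]$. For $u\le s$,
\[
c(s)-c(u)=F(u,s)+\|\Pi_s-\Pi_u\|^2+\|M_s-M_u\|^2.
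\]
Put $J(u,s)=\sum_{u<k\le s}J_k$. Then $\E J(u,s)=2F(u,s)$ and $\|J(u,s)\|^2\lesssim F(u,s)$.

For any functions $f_k$ of $H_k$, we have
\begin{equation}\label{arm}
\big\|\max_kN_k|f_k|\big\|^2\le\delta^{-1}\big\|\max_kDN_k|f_k|\big\|^2.
\end{equation}
Indeed, for $y>0$ let $\tau$ be the first $k$ with $N_k|f_k|>y$. The event $\{\tau=k\}$ is determined by $H_k$ and $N_k=1$, so $\P(\tau=k,D=1)\ge\delta\P(\tau=k)$. Summing over $k$ and integrating against $2y\,dy$ gives \eqref{arm}.

\begin{lemma}\label{l1}
Let $1\le v'\le v$ and $u\le u'<v$.
\begin{enumerate}
\item[(i)] $\|\max_{v'\le t\le v}\max_{s<t}|\varphi^{s,t}-\varphi^{s,v}|\|^2\lesssim F(v',v)$, and $|\psi^{s,v'}-\psi^{s,v}|\lesssim F(v',v)$ for $s<v'$.
\item[(ii)] $\|\max_{u\le s\le u'}|\varphi^{s,v}-\varphi^{u,v}|\|^2\lesssim c(u')-c(u)$.
\item[(iii)] $|\psi^{u',v}-\psi^{u,v}|\lesssim F(u,u')+\E(DN_{u'}|\pi_{u'}-\pi_u||m_{u'}^v-m_u^v|)$.
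\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} (i) For $v'\le t\le v$ we have $|N_t/\Gamma_t-N_v/\Gamma_v|\lesssim J(v',v)$. By the definition of $m$, for $k<t$,
\[
DN_k|m_k^t-m_k^v|\lesssim\E\{J(v',v)\mid\mathcal H_k\}.
\]
Taking expectations and using positivity gives the bound for $\psi$. Let $V$ be the maximum of $N_k|m_k^t-m_k^v|$ over these $t$ and $k$. Doob's inequality and \eqref{arm} give $\|V\|^2\lesssim F(v',v)$. By the definition of $Q$, $|Q_k^{s,t}-Q_k^{s,v}|\lesssim f_k:=\E(V\mid H_{k-1},N_k=1)$, and $\|N_kf_k\|\le\|V\|$. From \eqref{if},
\[
|\varphi^{s,t}-\varphi^{s,v}|\lesssim V+J(v',v)+\sum_k|\xi_k|f_k.
\]
The right side does not depend on $(s,t)$, and \eqref{sum} applies.

(ii) Now let $V=J(u,u')+\max_{u\le s\le u'}N_s(|\pi_s-\pi_u|+|m_s^v-m_u^v|)$. When $N_s=1$, we have $\pi_s-\pi_u=\Pi_s-\Pi_u$ and $D(m_s^v-m_u^v)=M_s-M_u$. Doob's inequality and \eqref{arm} give $\|V\|^2\lesssim c(u')-c(u)$. Each of $N_sW_s$, $N_s\Gamma_s$, $N_s/\pi_s$ and $N_sm_s^v$ is within $CV$ of its value at $u$. The terms of \eqref{if} with $u<k\le s$ contribute at most $CJ(u,u')$. For $k\le u$, $|Q_k^{s,v}-Q_k^{u,v}|\lesssim\E(V\mid H_{k-1},N_k=1)$. We conclude as in (i).

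(iii) Write $s=u'$. With remainders bounded by $CF(u,s)$,
\begin{align*}
\psi^{s,v}-\psi^{u,v}&=\E\{N_sW_u(m_s^v-m_u^v)\}+O\{F(u,s)\},\\
0=\E\{N_uW_u\pi_u^{-1}(M_s-M_u)\}&=\E\{N_sW_u(\pi_s/\pi_u)(m_s^v-m_u^v)\}+O\{F(u,s)\}.
\end{align*}
Subtract, take absolute values, and use $\pi_s\ge\delta$ to insert the factor $D$. \hfill$\square$

\begin{lemma}\label{l2}
For $0<\sigma\le1$, the set $\Theta$ has a partition into at most $C\sigma^{-4}$ cells such that the oscillation of $\theta\mapsto\varphi^\theta$ over each cell has $L_2$ norm at most $C\sigma$. Consequently, for every $\sigma>0$ and with $\Lambda=\log(e+1/\sigma)$,
\begin{equation}\label{mod}
\E\max_{\|\varphi^\theta-\varphi^{\theta'}\|\le\sigma}|(\P_n-\E)(\varphi^\theta-\varphi^{\theta'})|\lesssim\sigma(\Lambda/n)^{1/2}+\Lambda/n.
\end{equation}
In particular, $\E\max_\Theta|\P_n\phi^{s,t}|\lesssim n^{-1/2}$.
\end{lemma}

\noindent\emph{Proof.} Partition the horizons by the value of $\lfloor\E N_t/\sigma^2\rfloor$. For a block with right endpoint $v$, partition the landmarks by the value of $\lfloor c(s)/\sigma^2\rfloor$. Lemma~\ref{l1}(i) and (ii) bound the oscillation over each cell. Hence the class of differences $\varphi^\theta-\varphi^{\theta'}$ has $L_2$ bracketing numbers $N_{[\,]}(z)\lesssim1+z^{-8}$.

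Lemma 3.4.2 of van der Vaart and Wellner (1996) states that, for a class of functions with $\|f\|<\sigma$ and $|f|\le C$,
\[
n^{1/2}\E\sup_f|(\P_n-\E)f|\lesssim\mathcal J+\frac{\mathcal J^2}{\sigma^2n^{1/2}},\qquad\mathcal J=\int_0^\sigma\{1+\log N_{[\,]}(z)\}^{1/2}dz.
\]
We apply it with $2\sigma$, for which $\mathcal J\lesssim\sigma\Lambda^{1/2}$. This proves \eqref{mod}, and taking $\sigma=C$ gives the last claim. \hfill$\square$

\section{Asymptotic Normality and Inference}\label{appC}

Let $r$ be the expression in braces in Proposition~\ref{p2}, without $\beta(\ell)$ in case (ii). We consider one rotation and condition on a training fold for which the required error bounds hold. In the next two subsections $\P_n$ is an average over one fold, which changes only constants.

\subsection{Accuracy of the grid}

\begin{lemma}\label{l3}
Let $K>n$. With conditional probability at least $1-C/n$, for both arms, all $v\in\mathcal T$ and all $s<v$, the largest $\underline s\in\mathcal G_v$ not exceeding $s$ satisfies
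\[
|\psi^{s,v}-\psi^{\underline s,v}|\lesssim r,\qquad\|\varphi^{s,v}-\varphi^{\underline s,v}\|^2\lesssim\max(r,\epsilon^2).
\]
\end{lemma}

\noindent\emph{Proof.} Since $|\mathcal T|\le n$, it suffices to treat one arm and one $v$ with failure probability $C/n^2$.

\emph{Step 1: choice of scale.} Let $\bar\kappa$ be the largest power of two not exceeding $\max(1,\epsilon^2/r)$. Take $\kappa=1/\bar\kappa$ if $a\ge b$ and $\kappa=\bar\kappa$ otherwise. Since $r\ge\max(ab,\epsilon n^{-1/2},1/n)$, we have $\bar\kappa\le n^{1/2}$, so the algorithm uses this scale. Moreover,
\begin{equation}\label{scale}
\bar\kappa/n\le r,\qquad\bar\kappa r\le\max(r,\epsilon^2),\qquad b^2/\kappa+\kappa a^2\le3\min(r,\epsilon^2).
\end{equation}
For the last inequality when $a\ge b$, use $\kappa a^2\le2\min(r,a^2)$ and $b^2/\kappa\le\max(b^2,a^2b^2/r)\le ab$. The other case is symmetric.

\emph{Step 2: the population discrepancy.} The function $h_\kappa$ is even and convex, and $h_\kappa(2z)\le4h_\kappa(z)$. Hence $h_\kappa(y+z)\le2h_\kappa(y)+2h_\kappa(z)$. For $|y|,|z|\le1$ and $h\in\{h_\kappa,h_{1/\kappa}\}$,
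\begin{equation}\label{hub}
z^2/(2\bar\kappa)\le h(z)\le\min(|z|,\bar\kappa z^2),\qquad|yz|\le2\{h_\kappa(y)+h_{1/\kappa}(z)\}.
\end{equation}
To check the last inequality, assume by symmetry that $\kappa\le1$, so that $h_{1/\kappa}(z)\ge\kappa z^2/2$. If $|y|\le\kappa$, then $h_\kappa(y)\ge y^2/(2\kappa)$ and the sum is at least $|yz|$. Otherwise $h_\kappa(y)\ge|y|/2$.

Let $\rho$ be \eqref{rho} with the true functions, let $d(u,s)=\E\rho(u,s)$, and put
\[
\rho^\circ(u,s)=|N_u-N_s|+h_\kappa(\Pi_s-\Pi_u)+h_{1/\kappa}(M_s-M_u).
\]
For $u\le s$ we have $\rho\le\rho^\circ\le3\rho$, since the two agree unless the subject exits in $(u,s]$, and then $\rho=1$. The function $\rho^\circ$ obeys the triangle inequality up to a factor of two. By Jensen's inequality, $\E\rho^\circ(u,s)$ is nondecreasing in $s\ge u$. Thus, for $u\le u_1\le u_2\le s$,
\begin{equation}\label{quasi}
d(u_1,u_2)\lesssim d(u,s),\qquad d(u,s)\lesssim d(u,u_1)+d(u_1,s).
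\end{equation}
Also, by \eqref{hub},
\begin{equation}\label{clock}
\{c(s)-c(u)\}/(6\bar\kappa)\le d(u,s)\le\bar\kappa\{c(s)-c(u)\}.
\end{equation}
By Lemma~\ref{l1}(ii), (iii), \eqref{scale}, \eqref{hub} and \eqref{clock}, it is enough to prove that $d(\underline s,s)\lesssim r$ for all $s$.

\emph{Step 3: concentration.} Divide $\{0,\dots,v-1\}$ into at most $3n+1$ \emph{blocks} according to the value of $\lfloor nc(k)\rfloor$. For a block starting at $u$, Doob's inequality gives $\E\max_k\rho^\circ(u,k)\le4\bar\kappa/n\le4r$, where the maximum is over the block. Consider these maxima together with $\rho^\circ(u,u')$ for all pairs of block starts. They are $O(n^2)$ functions with values in $[0,3]$. By Bernstein's inequality, with probability at least $1-n^{-2}$, each such $f$ satisfies $\P_nf\le2\E f+CL/n$ and $\E f\le2\P_nf+CL/n$. The approximate triangle inequality then gives, for all $u\le s$,
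\begin{equation}\label{true}
\P_n\rho(u,s)\lesssim d(u,s)+r,\qquad d(u,s)\lesssim\P_n\rho(u,s)+r.
\end{equation}

Let $e_k=N_k\{h_\kappa(\wh\pi_k-\pi_k)+h_{1/\kappa}(\wh m_k^v-m_k^v)\}\in[0,2]$. Then $\wh\rho(u,s)\lesssim\rho(u,s)+e_u+e_s$, and the same holds with $\rho$ and $\wh\rho$ interchanged. By \eqref{scale}, $\E e_k\le r_0:=3\min(r,\epsilon^2)$. For $y>0$, the Chernoff bound gives, with probability at least $1-\exp(-y)$,
\[
\P_ne_k\lesssim r_0+\frac{y/n}{\log\{e+y/(nr_0)\}}\lesssim r+\beta(y).
\]
Let $\mathcal K$ be any set of at most $Cn\log3K$ visits chosen independently of the fold. Take $y=\log(n^2|\mathcal K|)\lesssim L+\ell$. Since $\beta$ increases and $\beta(y)/y$ decreases, $\beta(y)\lesssim L/n+\beta(\ell)$. In case (i), a union bound therefore gives $\max_{k\in\mathcal K}\P_ne_k\lesssim r$ with probability at least $1-n^{-2}$. In case (ii) we reach the same conclusion from the single function $\max_ke_k$, whose mean is at most $r_0$, with $y=2\log n$. Together with \eqref{true}, with probability at least $1-2n^{-2}$,
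\begin{equation}\label{fit}
\P_n\wh\rho(u,s)\lesssim d(u,s)+r,\qquad d(u,s)\lesssim\P_n\wh\rho(u,s)+r\qquad(u\le s\text{ in }\mathcal K).
\end{equation}

\emph{Step 4: bisection.} Consider all intervals of length at least two that can arise by repeatedly bisecting $[0,v-1]$. Call such an interval $[u,s]$ \emph{heavy} if $c(s)-c(u)>1/n$. There are at most $\lceil\log_2K\rceil$ depths, and fewer than $3n$ heavy intervals at each depth. Let $\mathcal K$ consist of $0$, $v-1$ and the cut points of all heavy intervals. This set does not depend on the bisection fold, so we may assume \eqref{fit} for that fold.

If the algorithm cuts only heavy intervals, it stops before its budget is used, and every visit is a candidate. Otherwise, consider the first time it selects an interval that is not heavy. At that time all current endpoints lie in $\mathcal K$. The selected interval has $d\le\bar\kappa/n\le r$, so $\P_n\wh\rho\lesssim r$ for it. Since it maximizes $\P_n\wh\rho$, \eqref{fit} shows that $d\lesssim r$ for every current interval of length at least two. Later cuts only refine the partition. By \eqref{quasi}, in either case $d(k,s)\lesssim r$ whenever $k$ is the largest candidate not exceeding $s$.

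\emph{Step 5: pruning.} The candidates are independent of the pruning fold, so we may assume \eqref{fit} for that fold with $\mathcal K$ equal to the set of candidates. Keeping the first candidate in each block is a feasible choice, and it gives $d(k^-,k)\le r$ for all candidates $k$. The minimized criterion is therefore at most $Cr$. By \eqref{fit}, the minimizer has $d(k^-,k)\lesssim r$ for all candidates. Combining this with Step 4 and \eqref{quasi} bounds $d$ by $Cr$ between any $s$ and the largest kept point not exceeding it. By \eqref{quasi} again, the bound survives the addition of points from the other arm and scales. \hfill$\square$

\subsection{Proof of Proposition~\ref{p2}}

Suppose first that $K>n$. No training subject exits in $(t,\bar t]$. If the exit times are represented as quantile transforms of uniform variables, then $F(t,\bar t)$ is the length of a subinterval of $[0,1]$ that contains none of these $n/4$ variables. A fixed interval of length $8\log n/n$ is empty with probability at most $n^{-2}$. Hence $\max_tF(t,\bar t)\lesssim L/n$ with probability at least $1-1/n$.

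Write $\theta=(s,t)$ and $\theta'=(\underline s,\bar t)$. Lemmas~\ref{l1}(i) and~\ref{l3} show that, when the error bounds hold and outside an event of probability $C/n$,
\[
\max_\theta|\psi^{\theta'}-\psi^\theta|\lesssim r,\qquad\max_\theta\|\varphi^{\theta'}-\varphi^\theta\|\le\sigma:=C\max(r^{1/2},\epsilon).
\]
All quantities are bounded, so the exceptional event contributes at most $C/n\lesssim r$. In the evaluation fold,
\begin{equation}\label{dec}
\P_n\wh\varphi^{\theta'}-\P_n\varphi^\theta=(\P_n-\E)(\wh\varphi^{\theta'}-\varphi^{\theta'})+(\E\wh\varphi^{\theta'}-\psi^{\theta'})+(\psi^{\theta'}-\psi^\theta)+(\P_n-\E)(\varphi^{\theta'}-\varphi^\theta).
\end{equation}
Condition on the other three folds. The index $\theta'$ takes at most $Cn^2\log n$ values. By Proposition~\ref{p1} and Bernstein's inequality, the expected maximum of the first term is at most $C\{\epsilon(L/n)^{1/2}+L/n\}$. The second term is at most $Cab$ in absolute value, and the third at most $Cr$. Since $r\ge L/n$, \eqref{mod} bounds the expected maximum of the fourth by $C\{\sigma(L/n)^{1/2}+L/n\}\lesssim r$.

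If $K\le n$, then $\theta'=\theta$ takes at most $K^2$ values. Only the first two terms of \eqref{dec} remain, and the same bounds apply. Averaging over rotations and subtracting the two arms proves the result.

\subsection{Proof of Proposition~\ref{p3}}

The conditions give $r=o(n^{-1/2})$, so $n^{1/2}(\DShat-\DS)=n^{1/2}\P_n\phi+o_p(1)$ in the maximum norm. Fix $\sigma\in(0,1]$, intersect the partitions of Lemma~\ref{l2} for the two arms, and replace each index by a representative of its cell. By \eqref{mod}, this changes $n^{1/2}\P_n\phi$ by at most $C\sigma\{\log(e+1/\sigma)\}^{1/2}+o(1)$ in expected maximum norm. Dudley's entropy bound gives the same estimate for the Gaussian process, and shows that its expected maximum is at most $C$.

The representatives form a bounded vector of dimension at most $C\sigma^{-8}$. Every subsequence has a further subsequence along which this dimension is constant and the covariance converges, and there the central limit theorem applies. Letting $n\to\infty$ and then $\sigma\to0$ proves the first claim. The claim for the PTE follows from $|\Delta(t)|\ge\delta_0$ and the identity
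\[
\RShat-\RS=-\{(\DShat-\DS)-(1-\RS)(\wh\Delta-\Delta)\}/\wh\Delta.
\]

For the bootstrap, treat $(\chi_i,O_i)$ as the observations. Multiplying by $\chi$ preserves norms and oscillations and makes every function centered. The bounds for the first and fourth terms of \eqref{dec} therefore apply, and the estimated centering contributes $\max_\Theta|\DShat-\DS|\cdot O_p(1)$. Thus $Z^*=n^{-1/2}\sum_i\chi_i\phi(O_i)+o_p(1)$ uniformly. We repeat the argument above conditionally on the data, using consistency of the sample covariance of the representatives. It shows that the conditional law of $Z^*$ has the same Gaussian approximation, in probability.

Let $T$ be the maximum absolute value of the Gaussian process for the PTE, and let $q_z$ be its $z$ quantile. The law of $n^{1/2}\max_{\Theta_0}|\RShat-\RS|$ and the bootstrap law are both within L\'evy distance $o_p(1)$ of the law of $T$. For any small $\eta'>0$, with probability tending to one,
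\[
q_{1-\alpha-\eta'}-\eta'\le\wh c\le q_{1-\alpha+\eta'}+\eta'.
\]
Since $\E T$ is bounded, $\wh c=O_p(1)$. If $2\eta'<\eta$, the two coverage probabilities are at least $1-\alpha-2\eta'-o(1)$ and at most $1-\alpha+2\eta'+o(1)$, respectively. Let $\eta'\to0$.

\section{Optimality: Proof of Proposition~\ref{p4}}\label{appD}

For the upper bounds, use the given $\wh\Psi$ in every rotation. Proposition~\ref{p2} and Lemma~\ref{l2} bound the risk for $\DS$ by $C\{n^{-1/2}+\epsilon^2+\beta(\ell)\}$, because $\epsilon(L/n)^{1/2}\le\epsilon^2+L/n$ and $L/n\lesssim n^{-1/2}$. For the PTE, use $\max\{\wh\Delta(K),1/2\}$ as the denominator. Both targets are bounded, which gives the minimum with one.

\subsection{A basic family}

In the laws below there is no censoring, no event before visit $K$, and $Y_K=0$ when $G=0$. The covariate $X$ includes a subgroup indicator $I\sim\text{Bernoulli}(q)$. A variable $Z$ is zero when $I=0$ and is a fair sign when $I=1$. Let
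\[
\P(G=1\mid Z,H_{K-1})=\P(Y_K=1\mid G=1,Z,H_{K-1})=1/2+Z/4.
\]
Say that $Z$ is \emph{revealed at} $\tau\in\{1,\dots,K-1\}$ if it is a function of $H_\tau$ and is independent of $H_{\tau-1}$ given $I$. Put $Z_k=Z$ for $k\ge\tau$ and $Z_k=0$ otherwise. Since $\E(Z\mid G=1,I)=I/2$, in arm 1 we have $\mu_K=m_{K-1}^K$ and
\begin{equation}\label{fam}
\pi_k=\frac12+\frac{Z_k}4,\qquad m_k^K=\frac12+\frac{Z_k}4+\frac{I-|Z_k|}8,\qquad Q_k^{s,K}=\frac12+\frac{Z_{k-1}}4+\frac{I-|Z_s|}8.
\end{equation}
In arm 0 the treatment probability is $1-\pi_k$, which we fit by $1-\wh\pi_k$. Every other function to be fitted equals zero or one and is fitted exactly. Assumptions~\ref{pos} and~\ref{haz} hold with $\delta=1/4$ and $B=1$. The pair $\{\DS(K,s),\RS(K,s)\}$ equals $(1/2+q/8,\,0)$ for $s<\tau$ and $\{1/2,\,q/(4+q)\}$ for $s\ge\tau$. Hence, for either target, distinct values of $\tau$ give curves at least $q/8$ apart.

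\subsection{The terms $n^{-1/2}$ and $\epsilon^2$}

Take $X=I$ and $S_k=Z$ for all $k$, with exact fits. These fits do not depend on $q$. For $q=1/2$ and $q=1/2+1/(4n^{1/2})$, the samples have Kullback--Leibler divergence at most $1/4$, while both targets differ by a multiple of $n^{-1/2}$. Le Cam's two-point argument gives the first term.

For the second term we use a mixture in the manner of Robins and Ritov (1997). Take $q=\epsilon^2$ and $X=I$. Let $S_1$ be uniform on $\{1,\dots,2j\}$ and independent of $I$, and let later surrogates be constant. Under $P_z$, let $Z=Iz_{S_1}$, where $z$ is a sign vector with zero sum, so that $\tau=1$. Under $P_0$, let $(I,G,Y_K)$ have the same law but be independent of $S_1$. Then \eqref{fam} holds with $Z_k\equiv0$, and the curves under $P_0$ and $P_z$ are at least $q/8$ apart.

Fit $\mu_K$ and the functions in \eqref{fam} by $1/2$. Under all these laws, $\wh a,\wh b\le3q^{1/2}/4\le\epsilon$. Draw $z$ uniformly. As $j\to\infty$ with $n$ fixed, the observed labels are distinct with probability tending to one, and their signs become independent and fair. The mixture of the $P_z^n$ therefore has total variation distance from $P_0^n$ tending to zero. This gives a lower bound of order $\epsilon^2$.

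\subsection{The term $\beta(\ell)$}

For $y>0$, put $q=\min\{1,\beta(y)\}/8$ and $p=\epsilon^2/(4q)$. In proving a lower bound of order $q$, we may assume that $q\ge\max(\epsilon^2,20/n)$, since otherwise the previous bounds suffice. Then $p\le1/4$ and $y\ge8nq\ge160$. Also $2/p\le y/(n\epsilon^2)$, so
\begin{equation}\label{prob}
(p/2)^{2nq}\ge\exp(-y/4).
\end{equation}
Take $y=\ell$ and $d=\lfloor\log_2(K-1)\rfloor$. Since $\ell\ge160$, we have $d\ge\log3K=\exp(\ell)$.

We hide $\tau$ behind one decoy at each of $d$ scales. The use of all scales is suggested by adversary bounds for ordered search (H{\o}yer et al., 2002). Form the complete binary tree with leaves $1,\dots,2^d$. A parameter $\omega$ selects one child of every internal node, and $\tau(\omega)$ is the leaf reached by following these selections from the root. For each subject and internal node $x$, let $V_x$ equal $0,1,-1$ with probabilities $1-p,p/2,p/2$. These variables are mutually independent and independent of $(I,Z,G,Y_K)$.

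We \emph{fill} a node with a sign $z$ by the following recursion. At a leaf $k$, set $S_k=z$. At an internal node $x$, fill the selected child with $z$. If $V_x\ne0$, fill the other child with $zV_x$. If $V_x=0$, set all leaves below the other child to $0$ if it is the left child, and to $z$ if it is the right child. When $I=1$, fill the root with $Z$ and set $S_k=Z$ for $k>2^d$. When $I=0$, set every $S_k=0$. Let $X=(I,|S_1|,\dots,|S_{K-1}|)$.

By construction $S_\tau=Z$. Given $I=1$, the history $H_{\tau-1}$ is a function of the variables $ZV_x$ for $x$ on the path to $\tau$ and $V_x$ for $x$ off that path. By symmetry these are jointly independent of $Z$. So $Z$ is revealed at $\tau$.

Every leaf $k\ne\tau$ branches off the path at exactly one node $x$, and $S_k=Z_k$ unless $I=1$ and $V_x\ne0$. Hence $\P(S_k\ne Z_k)\le qp$ for every $k$. Define the fits by replacing $Z_k$ with $S_k$ in \eqref{fam}, with $S_0=0$ and $\wh\mu_K=\wh m_{K-1}^K$. Then $\wh Q_k^{s,K}$ is a function of $H_{k-1}$, because $|S_s|$ is part of $X$. These fits are admissible, do not depend on $\omega$, and satisfy
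\[
\wh a,\wh b\le(1/2+1/2+5/8)(qp)^{1/2}\le\epsilon.
\]

Now draw $\omega$ uniformly. Call a node \emph{ambiguous} if $V_x=1$ for every sampled subject with $I=1$. The number $n_1$ of such subjects is at most $2nq$ with probability at least $1/2$. Given $\omega$ and such an $n_1$, the $d$ nodes on the path are ambiguous independently, each with probability $(p/2)^{n_1}\ge1/d$ by \eqref{prob}. So the path contains an ambiguous node with probability at least $(1-1/e)/2$.

On this event, reverse the selection at the first ambiguous node on the path, and leave all other variables fixed. This map is a measure-preserving involution, and it changes $\tau$. It does not change the data, because both children of that node are filled with $Z$ whichever one is selected. Any estimator of $\tau$ is therefore wrong with probability at least $(1-1/e)/4$. An estimator of either curve with error less than $q/16$ would determine $\tau$. Both minimax risks are thus at least $(1-1/e)q/64$, which completes the proof of (i).

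\subsection{The visit-by-visit estimator}

Take $y=\log K$ in the definitions of $q$ and $p$, with the same reduction to $q\ge\max(\epsilon^2,20/n)$. As before, there is no censoring, no event before $K$, and $Y_K=0$ when $G=0$. Let $X=I$, and let $S_k$ be $I$ times independent Bernoulli$(p)$ variables. Independently of these, let $\P(G=1)=\P(Y_K=1\mid G=1)=1/2$. Then $\DS(K,s)=1/2$ for all $s$.

Use exact fits, except that $\wh m_s^K=1/2+S_s/4$ in arm 1 for $1\le s<K$. This pair belongs to $\mathcal M$. By \eqref{if}, the visit-by-visit estimates at landmarks $s$ and $0$ differ by $\P_n\{(1-2G)S_s\}/4$.

Since $nq\ge20$, Chebyshev's inequality shows that, with probability at least $1/2$, we have $n_1\le2nq$ and at least $nq/4$ subjects have $I=1$ and $G=0$. Condition on values of $(I_i,G_i)_{i\le n}$ with this property. At each visit, independently, the event that $S_s=I(1-G)$ for all subjects has probability at least $p^{n_1}\ge K^{-1/4}$, by \eqref{prob}. With probability at least $1-1/e$ this happens at some $s$, and then the two estimates differ by at least $q/16$. Their targets are equal, so the risk is at least a constant multiple of $q$. Together with (i), this proves (ii).

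\end{document}
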